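# Sharp Memory Limits on Filtering Runaway Feedback in the Predictive Policing Urn

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensign et al. (2018a) modeled predictive policing by a Pólya urn and removed its runaway feedback by discarding some discovered incidents. Their analysis covers two regions and records that never expire. We determine how far this kind of black-box repair can go with $k$ regions and records of mean lifetime $M$. We work in continuous time, with discovered incidents only. A filter may discard or delete records, but may not duplicate, reweight or postpone them.

If all crime rates equal $\lambda$, there is a sharp threshold at $M=ek\ln k/\lambda$ as $k\to\infty$. Below it, every filter soon leaves some region permanently unpatrolled, even if it knows the true rates. Above it, a simple rejection rule keeps the allocation accurate for a time polynomial in $k$. We also find the sharp worst-case threshold for unequal rates, given a lower bound on the rates and an upper bound on their mean. For equal rates, we determine the exponential order of the longest achievable time until a region is lost, and the largest number of regions that can be retained over moderate horizons.

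## 1 Introduction

A system that learns from the results of its own decisions can stop seeing the places it has decided against. Lum and Isaac (2016) demonstrated this danger in simulations of predictive policing. Ensign et al. (2018a) explained it with an urn model and proposed a remedy that leaves the predictor alone and screens its inputs. This is attractive because the predictor is often proprietary, while the database belongs to its user.

**Definition (Filter).** A *filter* decides, whenever an incident is discovered, whether to store one record of it. It may also delete stored records at any time. Both decisions are final. They may be randomized and may depend on the whole past and on the true crime rates. A *rejection filter* is one that never deletes.

Ensign et al. leave two extensions open. They expect their remedy to carry over to many regions, and they study the decay of old records only by simulation. We show that these two features together limit every filter. Once the last record from a region expires, the region receives no patrols, so it produces nothing more for the filter to keep. We call such a region *abandoned*.

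### 1.1 Results

All results concern the urn of Section 3.1. We measure time in *spans*, where one span is the mean lifetime $M$ of a record. In this summary the initial urn has a size comparable to the number of incidents in one span, or smaller.

**The memory needed (Theorems 3–5).** Suppose the crime rates are at least $\lambda_0$ and average at most $\bar\lambda$. As $k\to\infty$, the worst-case memory needed to allocate police accurately without abandoning a region is
$$M^*=\frac{e\,\bar\lambda\,k\ln k}{\lambda_0^2}.$$
With memory $(1-\varepsilon)M^*$, there is a rate vector on which every filter fails within $O(1)$ spans. With memory $(1+\varepsilon)M^*$, one rejection filter succeeds on all such rate vectors, after a bounded learning period, until time $k^{\varepsilon/4}$.

**How long a repair lasts (Theorem 6).** Let all rates equal $\lambda$, let $a=\lambda M/k\to\infty$, and let $(\ln k)/a\to\kappa<1/e$. The best filter, with deletions allowed, first abandons a region after $\exp((\tau(\kappa)+o(1))a)$ spans on average. The function $\tau$ is explicit. For two regions the optimum is $e^{(1/2+o(1))\lambda M}$, while the rule of Ensign et al. achieves at most $e^{(1/4+o(1))\lambda M}$.

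**How many regions survive (Theorem 7).** With equal rates and $1\ll t\le\lambda M$, the best filter retains on average $(1+o(1))\min\{k,\lambda M/(e\ln t)\}$ regions after $t$ spans.

## 2 Related Work

The closest work is Ensign et al. (2018a), from which we take the urn, the goal of proportional allocation and the model of decay. Ensign et al. (2018b) and Elzayn et al. (2019) give learning guarantees under limited feedback when the algorithm chooses the allocation itself. A filter cannot do that. Akpinar et al. (2021) study unequal reporting, and Semsar et al. (2026) compare feedback effects across predictors by simulation. We know of no earlier lower bound that applies to all filters.

Related control problems arise in population biology. Fischer et al. (2015) and Horiguchi and Kobayashi (2024) prolong the coexistence of two types in a population of fixed size by controlling selection or reaction rates. Tang and Tsai (2018) solve Aldous's "Up the River" problem, in which a unit of drift is shared among Brownian particles to maximize the number of survivors. Their controller can give all its effort to the weakest particle. A filter can help a weak region only by holding the other regions down, which endangers them in turn.

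Our main lemma adapts the classical method of characteristics for generating functions of birth-and-death processes (Kendall, 1948). The difficulty here is that an adaptive filter makes the regions dependent in an arbitrary way.

### 2.1 The rejection-sampling repair

Suppose two regions with crime rates $\lambda_1,\lambda_2$ receive shares $x_1,x_2$ of the police. Ensign et al. keep an incident from one region with probability equal to the share of the other. Records from region $i$ then arrive at rate $\lambda_ix_1x_2$, in proportion to the truth. As they observe, this is a rejection version of the estimator of Horvitz and Thompson (1952). Our filter in Section 3.4 uses the same idea, but departs from it in regions with few records.

## 3 Filtered Urns with Decay

### 3.1 Goals and assumptions

The urn holds $n_i$ balls of color $i$, one for each stored record from region $i$. Write $N=\sum_in_i$ and $x_i=n_i/N$, with $x=0$ if the urn is empty.

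**Assumption 3.1 (Discovery).** Region $i$ receives the share $x_i$ of the police, who discover incidents there with intensity $\lambda_ix_i$. There are no other incidents in the data.

**Assumption 3.2 (Decay).** Each ball expires independently at rate $1/M$. The filter does not know expiry times in advance.

This is the continuous-time form of the decaying urn of Ensign et al., with $1/M$ in the role of their daily decay probability. Measured in spans, discoveries have intensity $M\lambda_ix_i$ and balls expire at rate 1.

**Goal 3.1 (Effective allocation).** Let $x_i^*=\lambda_i/\sum_j\lambda_j$. A run is *$\delta$-effective* on a time interval if, throughout that interval, no region is abandoned and $\|x-x^*\|_1\le\delta$.

Our lower bounds use only the following structure. In a *$B$-urn*, each ball expires at rate 1, balls are added one at a time with color $i$ having intensity at most $Bn_i/N$, and arbitrary non-anticipating deletions are allowed. When all rates equal $\lambda$, any filter produces a $B$-urn for every $B\ge\lambda M$. A $B$-urn restarted at a stopping time is again a $B$-urn. Since the total addition rate is at most $B$, we have the stochastic domination
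$$N(t)\preceq \mathrm{Bin}(N(0),e^{-t})+\mathrm{Poisson}(B),\tag{1}$$
with independent summands.

The *drift* of a function of time and state is its time derivative plus the sum, over possible jumps, of rate times change. We use Dynkin's formula throughout: the function minus the integral of its drift is a martingale. Ignoring deletions that can only lower the function gives a supermartingale.

### 3.2 Uniform crime rates

The source of the constant $e$ can be seen informally. Suppose a filter holds the urn at size $N=\zeta B$. Each ball then reproduces at rate at most $1/\zeta$, so its line of descent dies out with probability at least $\zeta$. A region with $\zeta B/k$ balls should therefore be lost with probability at least $\zeta^{\zeta B/k}\ge e^{-B/(ek)}$.

A filter, however, can change $N$ when it sees a region in danger. The next lemma covers all such responses at once. We use the convention $0^0=1$.

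**Lemma 1.** *Consider a $B$-urn with $k$ colors. Fix $\varepsilon,\theta\in(0,1]$, $z\in(0,1)$ and an integer $y\ge0$, where either $\theta=1$ or $y=0$. Put*
$$W_\zeta(n)=\prod_{i=1}^k\left(1-\theta\zeta^{(n_i-y)_+}\right),\qquad L=\left(1+\frac1\varepsilon\right)\ln\frac1{1-z}.$$
*Suppose $W_\zeta(n)\le\omega$ whenever $0<\zeta\le z$ and $N\le(1+\varepsilon)B\zeta$. Let $F$ be the number of colors whose count is at most $y$ at some time in $[0,L]$. Then*
$$\mathbb E(1-\theta)^F\le W_z(n(0))+BL\omega .$$

*Proof.* Let $\eta=\varepsilon/(1+\varepsilon)$ and $\zeta(t)=1-(1-z)e^{\eta t}$. Then $\zeta'=-\eta(1-\zeta)$, and $\zeta$ falls from $z$ to $0$ on $[0,L]$. Follow the process $W=W_{\zeta(t)}(n(t))$ until time $L$. If $\theta=1$, stop it as soon as some count is at most $y$, when $W=0$. In either case its final value is $(1-\theta)^F$. For $y=0$ this uses the fact that an empty color stays empty.

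For each color with $n_i>y$, put
$$D_i=\theta(1-\zeta)\zeta^{n_i-y-1}\prod_{j\ne i}\left(1-\theta\zeta^{(n_j-y)_+}\right).$$
An expiry of color $i$ changes $W$ by $-D_i$, and an addition changes it by $\zeta D_i$. The motion of $\zeta$ contributes $\eta(n_i-y)D_i\le\eta n_iD_i$ to the drift. Empty colors contribute nothing, and deletions can only lower $W$. The drift is therefore at most
$$\left(\frac{B\zeta}N-\frac1{1+\varepsilon}\right)\sum_{i:\,n_i>y}n_iD_i .$$

If $N>(1+\varepsilon)B\zeta$, this is nonpositive. Otherwise, note that
$$\theta(1-\zeta)\zeta^{n_i-y-1}\le1-\zeta\le1-\theta\zeta^{n_i-y}.$$
Hence $D_i\le W\le\omega$, and the drift is at most $B\omega$. Dynkin's formula completes the proof. ∎

To find $\omega$, we use $1-u\le e^{-u}$ and Jensen's inequality, which give
$$W_\zeta(n)\le\exp\left(-\theta k\,\zeta^{N/k-y}\right).\tag{2}$$
This derivation assumes that all $n_i\ge y$. If some $n_i<y$, then $\theta=1$ and the left side is zero, so (2) still holds.

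**Lemma 2.** *Consider a $B$-urn with $k$ colors and $N(0)\le KB$, where $K>0$. For $\varepsilon\in(0,1]$ put*
$$R=k\exp\left(-\frac{(1+\varepsilon)B}{ek}\right),\qquad L=\frac2\varepsilon\ln(1+eK).$$
*With probability at least $1-(1+BL)e^{-R/7}$, more than $R/2$ colors are empty at time $L$.*

*Proof.* Apply Lemma 1 with $y=0$, $\theta=1/2$ and $z=e^{-1/(eK)}$. Since $1/(1-z)\le1+eK$, the time in that lemma is at most the present $L$. By (2), $W_z(n(0))\le e^{-R/2}$. By (2) and $\zeta\ln(1/\zeta)\le1/e$, we may take $\omega=e^{-R/2}$. Markov's inequality now gives
$$\Pr(F\le R/2)\le2^{R/2}(1+BL)e^{-R/2}\le(1+BL)e^{-R/7}.\qquad∎$$

**Theorem 3.** *Let all rates equal $\lambda$ and fix $\varepsilon\in(0,1/2]$. Suppose $\lambda M\le(1-\varepsilon)ek\ln k$ and $N(0)\le ek\ln k$. Under every filter, with probability $1-o(1)$ as $k\to\infty$, more than $k^{\varepsilon^2}/2$ regions are abandoned within $4/\varepsilon$ spans.*

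*Proof.* Use Lemma 2 with $B=(1-\varepsilon)ek\ln k$ and $K=2$. Then $R=k^{\varepsilon^2}$ and $L\le4/\varepsilon$. ∎

**Significance.** The regions are identical, the filter knows this, and the urn may start in perfect balance. Regions are nevertheless lost for good after a bounded number of spans. The cause is a shortage of records, so better estimation cannot prevent it.

### 3.3 Non-uniform crime rates

Fix constants $0<\lambda_0\le\bar\lambda$. Let $\mathcal R_k$ be the set of rate vectors with $\min_i\lambda_i\ge\lambda_0$ and $\sum_i\lambda_i\le k\bar\lambda$. Recall that $M^*=e\bar\lambda k\ln k/\lambda_0^2$.

**Theorem 4.** *Fix $\varepsilon\in(0,1/2]$ and suppose $M\le(1-\varepsilon)M^*$. There are constants $\delta,C>0$, depending only on $\varepsilon,\lambda_0,\bar\lambda$, and a rate vector in each $\mathcal R_k$ with the following property. For every filter, every initial urn and every $t\ge0$ with $N(0)e^{-t}\le\bar\lambda M^*$, the run is $\delta$-effective on $[t,t+C]$ with probability $o(1)$ as $k\to\infty$.*

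*Proof.* Give rate $\lambda_0$ to a set $G$ of $\ell=\lfloor k/2\rfloor$ regions. Give the others the common rate that makes the mean $\bar\lambda$. This rate lies in $[\lambda_0,2\bar\lambda]$. The correct share of $G$ is
$$\alpha^*=\frac{\ell\lambda_0}{k\bar\lambda}\ge\frac{\lambda_0}{3\bar\lambda}.$$
Set $\delta=\varepsilon\lambda_0/(6\bar\lambda)$. A $\delta$-effective run gives $G$ a share of at most $\alpha=(1+\varepsilon/2)\alpha^*$.

Write $N_G=\sum_{i\in G}n_i$. While $N_G\le\alpha N$, color $i\in G$ is added with intensity at most
$$\alpha M\lambda_0\frac{n_i}{N_G}\le B\frac{n_i}{N_G},\qquad B:=(1-\varepsilon/2)\,e\ell\ln k .$$
Follow the colors in $G$ from time $t$, and suppress all additions once their share first exceeds $\alpha$. This defines a $B$-urn with $\ell$ colors, which agrees with the true process as long as the run is $\delta$-effective.

The full urn has total addition rate at most $2\bar\lambda M^*$. By (1) and Chebyshev's inequality, with probability $1-o(1)$ we have $N(t)\le4\bar\lambda M^*\le KB$, where $K=16\bar\lambda^2/\lambda_0^2$. Apply Lemma 2 with $\varepsilon/2$ in place of $\varepsilon$, and let $C$ be its time $L$. Here
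$$R=\ell k^{-1+\varepsilon^2/4}\ge k^{\varepsilon^2/4}/3 .$$
So with probability $1-o(1)$ the $B$-urn has an empty color by time $t+C$. In that event the run is not $\delta$-effective on $[t,t+C]$. ∎

**Significance.** The lowest crime rate enters $M^*$ squared. A quiet region is meant to receive few patrols, and each of those patrols finds few incidents.

### 3.4 Modifying the filter to meet the bound

Put
$$\gamma=\frac{\lambda_0}{ek\bar\lambda},\qquad m=\lfloor\gamma M\lambda_0\rfloor .$$
Our filter keeps an incident from region $i$ with probability
$$\min\left\{1,\frac{w_i\gamma}{x_i}\right\},\qquad w_i=\begin{cases}3&\text{if }n_i<m,\\1&\text{if }n_i\ge m.\end{cases}\tag{3}$$
It uses only the current urn and the parameters $k,M,\lambda_0,\bar\lambda$. It never deletes.

**Theorem 5.** *Fix $\varepsilon\in(0,1/2]$ and suppose $M\ge(1+\varepsilon)M^*$. Start with $m$ balls of each color and use filter (3). With probability $1-o(1)$ as $k\to\infty$, uniformly over $\mathcal R_k$, no region is abandoned by time $k^{\varepsilon/4}$ and*
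$$\|x(t)-x^*\|_1\le2e^{-\varepsilon t/10}+o(1)\qquad\text{for all }t\le k^{\varepsilon/4}.$$

In particular, for every $\delta>0$ the run is $\delta$-effective from some constant time until time $k^{\varepsilon/4}$, with probability $1-o(1)$.

*Proof.* Let $\nu_i=\gamma M\lambda_i$ for $0\le i\le k$, and let $\nu=\sum_{i\ge1}\nu_i$. Then
$$x_i^*=\nu_i/\nu,\qquad \nu_0\ge(1+\varepsilon)\ln k,\qquad km\le\nu\le\frac{\nu_0}{e\gamma}.$$
Put $r=\varepsilon/10$, $z=(1+r)/e\in(1/3,2/5)$ and $t^*=k^{\varepsilon/4}$. Let $\sigma$ be the first time that $N>(1+r)\nu$ or $\min_in_i<rm$. Take $k$ large.

*Addition rates.* Color $i$ is added at rate $\beta_i=\nu_i\min\{x_i/\gamma,w_i\}\le3\nu_i$. Before $\sigma$ we have $x_i/\gamma\ge n_i/(z\nu_0)$. If $n_i\ge m$, this gives $\beta_i=\nu_i$. If $rm\le n_i<m$, it gives
$$\beta_i\ge\frac{\nu_in_i}{z\nu_0}\ge\frac{n_i}z,\qquad \beta_i-n_i\ge\frac{\nu_i}{\nu_0}\,rm\left(\frac1z-1\right)\ge r\nu_i .$$
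In both cases
$$\beta_i-n_i=\rho_i(\nu_i-n_i)\quad\text{for some }\rho_i\ge r.\tag{4}$$

*No count becomes small.* Consider $z^{\min(n_i,m)}$ before $\sigma$. If $n_i<m$, its drift is $z^{n_i-1}(1-z)(n_i-z\beta_i)\le0$. If $n_i=m$, its drift is at most $3mz^m$, and if $n_i>m$ it is zero. Summing over $i$ and applying Markov's inequality gives
$$\Pr\left(\min_in_i(\sigma\wedge t^*)<rm\right)\le k\,z^{(1-r)m}(1+3mt^*)\le k\,t^*e^{-(1-3r)m}=o(1).$$
Here we used $\ln(1/z)\ge1-r$ and $(1-3r)(1+\varepsilon)\ge1+\varepsilon/2$.

*The counts approach their targets.* Let $\varphi(u)=\sqrt{u_+^2+m}-\sqrt m$. This function is convex and 1-Lipschitz, its derivative is $m^{-1/2}$-Lipschitz, and
$$u\varphi'(u)\ge\varphi(u),\qquad u_+-\sqrt m\le\varphi(u)\le u_+ .$$
Set $Q^\pm=\sum_i\varphi(\pm(n_i-\nu_i))$. Before $\sigma$ the total jump rate is at most $5\nu$. By (4) and Taylor's formula, the drift of $Q^\pm$ is at most $-rQ^\pm+5\nu/(2\sqrt m)$.

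Let $Z^\pm$ be the martingale part of $Q^\pm$, stopped at $\sigma\wedge t^*$. Its variance is at most $5\nu t^*=o(\nu^2)$. By Doob's inequality, $\sup|Z^\pm|=o(\nu)$ with probability $1-o(1)$. Integrating the drift inequality gives, for $t\le\sigma\wedge t^*$,
$$Q^\pm(t)\le e^{-rt}Q^\pm(0)+\frac{5\nu}{2r\sqrt m}+2\sup|Z^\pm| .$$
Now $Q^+(0)=0$, $Q^-(0)\le\nu$ and $k\sqrt m=o(\nu)$. So with probability $1-o(1)$, for all $t\le\sigma\wedge t^*$,
$$N(t)\le(1+o(1))\nu,\qquad\sum_i|n_i(t)-\nu_i|\le(e^{-rt}+o(1))\nu .$$

With probability $1-o(1)$, then, neither stopping condition holds at $\sigma\wedge t^*$, and so $\sigma>t^*$. The theorem follows from $\|x-x^*\|_1\le2\sum_i|n_i-\nu_i|/\nu$. ∎

**Significance.** Theorems 4 and 5 match in the leading constant. At this precision and in the worst case, nothing is gained by knowing the rates, remembering the past or deleting records. For comparison, suppose patrols were spread uniformly, regardless of the urn. The stationary counts would be independent Poisson variables with means $M\lambda_i/k$, and they would estimate $x^*$ in $\ell_1$ as soon as $M/k\to\infty$. The logarithm appears because a region without records is never visited again.

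## 4 Evaluating the best filter

From now on all rates equal $\lambda$. We write $B=\lambda M$ and $a=B/k$, and we let $T$ be the first time a region is abandoned.

### 4.1 Time until the first region is lost

For $0<\kappa<1/e$, let $p_0\in(0,1)$ and $p_1>1$ solve
$$p_0^2e^{-p_0}=\kappa,\qquad p_1e^{-p_1}=\kappa .$$
Define $\tau(0)=1$ and
$$\tau(\kappa)=(1+p_0)e^{-p_0}-e^{-p_1}-\kappa-\kappa\ln(p_1/p_0).$$
For example, $\tau(0.1)\approx0.59$, $\tau(0.2)\approx0.31$ and $\tau(0.3)\approx0.10$. As $\kappa$ approaches $1/e$, the threshold of Theorem 3, $\tau(\kappa)$ tends to zero.

**Theorem 6.** *Suppose $a\to\infty$ and $(\ln k)/a\to\kappa\in[0,1/e)$, where $k$ may stay fixed. Over all filters, with deletions allowed, and all initial urns with at most $2B$ balls,*
$$\sup\mathbb E\,T=\exp\big((\tau(\kappa)+o(1))\,a\big).$$

We first rewrite $\tau$. Let $g(p)=e^{-p}-\kappa/p$, so that $g'(p)=(\kappa-p^2e^{-p})/p^2$. For $\kappa>0$, the function $g$ increases on $(0,p_0)$, has negative derivative on $(p_0,p_1]$, vanishes at $p_1$ and is negative afterwards. Put $u^*=g(p_0)$, and let $P:(0,u^*)\to(p_0,p_1)$ be the inverse of $g$. For $\kappa=0$, put $u^*=1$ and $P(u)=\ln(1/u)$. In both cases set $P(u)=0$ for $u\ge u^*$.

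The function $P$ is nonincreasing, and $P(u)\le(\ln(1/u))_+$. For all $u,q>0$,
$$q\ge P(u)\ \Longrightarrow\ g(q)\le u.\tag{5}$$
Moreover $\int_0^\infty P=\tau(\kappa)$. For $\kappa>0$, this holds because the integral equals $p_0u^*+\int_{p_0}^{p_1}g$.

#### 4.1.1 No filter lasts longer

*Proof of the upper bound.* The argument applies to any $B$-urn. We show that the smallest count falls one step at a time with a probability that no filter can substantially reduce.

Fix $\delta\in(0,1/2)$ and put $\varepsilon=\delta^2$. For integers $0\le y<\lfloor2a\rfloor$ define
$$z_y=\begin{cases}(y+1)/(3a)&\text{if }y\le\delta a+1,\\ \exp(-P(y/a-\delta)-\delta)&\text{otherwise.}\end{cases}$$
For large $a$ we have $1/(3a)\le z_y\le e^{-\delta}$. We claim that Lemma 1 applies with $\theta=1$, $z=z_y$ and $\omega=\exp(-e^{\delta^2a/2})$.

Let $0<\zeta\le z_y$ and $N\le(1+\varepsilon)B\zeta$. If $y\le\delta a+1$, then $N<k(y+1)$. Some count is then at most $y$, so $W_\zeta(n)=0$. Otherwise write $\zeta=e^{-q}$. Then $q\ge\delta$, and (5) gives $g(q)\le y/a-\delta$. For large $a$, uniformly in $y$ and $q$,
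$$\frac1a\ln\left(k\zeta^{N/k-y}\right)\ge\left(\frac{\ln k}a-\kappa\right)+q\left(\frac ya-g(q)\right)-\varepsilon qe^{-q}\ge o(1)+\delta^2-\frac{\delta^2}e\ge\frac{\delta^2}2 .$$
The claim now follows from (2).

The time $L$ in Lemma 1 is at most a constant $L_\delta$. Since $B=e^{O(a)}$, we have $BL\omega\le\delta z_y$ for large $a$. If the smallest count is $y+1$, then $W_{z_y}(n)\le1-z_y$. So, whatever the past, the smallest count falls to $y$ or below within time $L_\delta$ with probability at least $(1-\delta)z_y$.

When $N\le2B$, the smallest count is at most $\lfloor2a\rfloor$. Applying the preceding bound at successive hitting times shows that a region is abandoned within time $2aL_\delta$ with probability at least $\pi=\prod_y(1-\delta)z_y$. By the monotonicity of $P$ and Stirling's formula,
$$\frac1a\ln\frac1\pi\le\tau(\kappa)+6\delta+\delta\ln(3e/\delta)+o(1).$$

Above $2B$, the drift of $N$ is at most $-B$. The expected wait until $N\le2B$ is therefore at most $N/B$. Divide time into rounds, each consisting of an attempt of length $2aL_\delta$ followed by such a wait. By (1), each round has conditional mean length at most $2aL_\delta+3$. Each succeeds with conditional probability at least $\pi$. Hence
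$$\mathbb E\,T\le\frac{N(0)}B+\frac{2aL_\delta+3}\pi.\tag{6}$$
Letting $a\to\infty$ and then $\delta\to0$ proves the bound. ∎

#### 4.1.2 A filter that lasts this long

The matching filter caps all counts and lowers the cap when some region is in danger.

*Proof of the lower bound.* Fix $\delta\in(0,u^*/3)$ and let $H=\lfloor(u^*-2\delta)a\rfloor$. For $0\le h\le H$ define
$$q_h=P(h/a+\delta),\qquad z_h=e^{-q_h},\qquad c_h=\lfloor(1-\delta/2)az_h\rfloor .$$
Constants below may depend on $\delta$ and $\kappa$. On $[\delta,u^*-\delta]$ the function $P$ is positive, decreasing and Lipschitz. So the $z_h$ increase with $h$, stay in a compact subinterval of $(0,1)$, and satisfy $(z_{h+1}/z_h)^a=O(1)$.

The identity $z_h=h/a+\delta+\kappa/q_h$ gives $c_h-h\ge a(\delta/2+\kappa/q_h)-1$. For large $a$, therefore, $c_h>h$ and
$$\Gamma:=\max_h\,k\,z_h^{\,c_h-h}=e^{-\Omega(a)}.$$

The filter maintains a level $h$. It starts with $h=H$ and $c_H$ balls of each color, and it follows three rules.

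1. Keep an incident from region $i$ exactly when $n_i<c_h$.
2. When an expiry brings a count to $h-1$, lower $h$ by one. Then delete balls from any color above the new cap until it meets the cap.
3. While $h<H$ and all counts exceed $h$, raise $h$ by one at rate $1/a$.

These rules preserve $h\le n_i\le c_h\le a$, and $T$ is the time at which $h$ reaches 0. Put
$$A_h=z_1z_2\cdots z_h,\qquad\Phi=\sum_iz_h^{\,n_i-h},\qquad V=A_h(\Phi+a^{-2}),$$
with $A_0=1$. For $h\ge1$ we split the drift of $V$, divided by $A_h$, into three parts.

*Additions and expiries, with $h$ held fixed.* Since $N\le kc_h$, we have $Bz_h/N\ge1+\delta/2$. A color below the cap contributes
$$n_iz_h^{\,n_i-h-1}(1-z_h)\left(1-\frac{Bz_h}N\right)\le-b\,z_h^{\,n_i-h}$$
for a constant $b>0$. The colors at the cap contribute $O(a\Gamma)$ in total, and they account for at most $\Gamma$ of $\Phi$. This part is thus at most $-b\Phi+O(a\Gamma)$.

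*The further change when $h$ is lowered.* Just after the expiry, all counts are at least $h-1$. Hence
$$A_{h-1}z_{h-1}^{\,n_i-h+1}\le A_{h-1}z_h^{\,n_i-h+1}=A_hz_h^{\,n_i-h}.$$
So changing the level does not increase $A_h\Phi$. The deletions and the term $a^{-2}$ add at most $A_{h-1}(\Gamma+a^{-2})=O(A_ha^{-2})$. Lowering occurs at rate $h\cdot\#\{i:n_i=h\}\le a\Phi$. This part is at most $O(\Phi/a)$.

*Raising $h$.* We have $A_{h+1}z_{h+1}^{\,n_i-h-1}=A_hz_{h+1}^{\,n_i-h}=O(A_hz_h^{\,n_i-h})$. When rule 3 is active, it therefore contributes at most $O(\Phi/a)-(1-z_{h+1})a^{-3}$.

Adding the three parts gives, for large $a$ and some constant $b'>0$,
$$\frac{\text{drift of }V}{A_h}\le-b'\Phi-b'a^{-3}\,\mathbf 1\{\text{rule 3 is active}\}+O(a\Gamma).$$
This is negative if rule 3 is active. It is also negative if some count equals $h$, because then $\Phi\ge1$. In the remaining case $h=H$, and the drift of $V$ is at most $A_H$.

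Since $V(0)\le A_H$ and $V(T)\ge1$, Dynkin's formula gives
$$\Pr(T\le t)\le(1+t)A_H .$$
Thus $\mathbb E\,T=\Omega(1/A_H)$. Finally,
$$\ln\frac1{A_H}=\sum_{h=1}^Hq_h=a\int_\delta^{u^*-\delta}P(u)\,du+O(1).$$
Letting $a\to\infty$ and then $\delta\to0$ completes the proof of Theorem 6. ∎

**Significance.** If $M$ is a constant multiple of $k\ln k$, no filter lasts more than polynomially many spans. The polynomial horizon in Theorem 5 is therefore unavoidable.

For two regions, the optimum is $e^{(1/2+o(1))\lambda M}$. Under the rule of Section 2.1, the first color is added at rate $Bx_1x_2\le B/4$. That color alone is thus a one-color $(B/4)$-urn, and (6) gives $\mathbb E\,T\le e^{(1/4+o(1))\lambda M}$. To leading exponential order, the best filter at least squares the lifetime of the original repair.

### 4.2 The number of regions that survive

When memory is too short to protect every region, a filter can still try to protect as many as possible.

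**Theorem 7.** *Suppose $t\to\infty$ and $t\le B$. Over all filters and all initial urns with at most $2B$ balls, the supremum of the expected number of regions not abandoned at time $t$ is*
$$(1+o(1))\min\left\{k,\ \frac B{e\ln t}\right\}.$$
*Rejection filters attain this value.*

*Proof.* Fix $\varepsilon\in(0,1/3]$.

For the lower bound, let $c=\lceil(1+\varepsilon)\ln t\rceil$. Give $c$ balls to each of $\min\{k,\lfloor B/(ec)\rfloor\}$ regions, and keep an incident exactly when $n_i<c$. Then $N\le B/e$ at all times. The drift of $e^{-n_i}$ is nonpositive for $n_i<c$ and at most $ce^{1-c}$ for $n_i=c$. So each chosen region satisfies
$$\Pr(n_i(t)=0)\le(1+ect)e^{-c},\tag{7}$$
which is $o(1)$.

For the upper bound, let $s=(1+3\varepsilon)B/(e\ln t)$. Divide time into epochs of length $L=(2/\varepsilon)\ln(1+4e)$. By (1), with probability $1-e^{-\Omega(B)}$ every epoch before time $t$ starts with $N\le4B$.

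Suppose an epoch starts with $N\le4B$ and with $S\ge s$ surviving regions. Apply Lemma 2 to those regions. Its parameter satisfies
$$R\ge S\,t^{-(1+\varepsilon)/(1+3\varepsilon)}\ge S\,t^{\varepsilon-1}\ge\frac{B^\varepsilon}{e\ln B}.$$
There are at most $B$ epochs. By a union bound, with probability $1-o(1/B)$ every epoch that starts with at least $s$ regions loses at least a fraction $t^{\varepsilon-1}/2$ of them.

At most $2B$ regions have balls initially, and for large $t$
$$2B\exp\left(-\lfloor t/L\rfloor\,t^{\varepsilon-1}/2\right)<s .$$
So fewer than $s$ regions survive, except with probability $o(1/B)$. The expected number is at most $s+o(1)$, and it is trivially at most $k$. Letting $\varepsilon\to0$ finishes the proof. ∎

**Significance.** When $k$ is well above $B/(e\ln t)$, the optimum is attained by giving up some regions from the start, although all regions have the same crime rate.

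## 5 Discussion and Limitations

Filtering does extend to many regions, as Ensign et al. expected, but with decaying records it needs a memory of order $k\ln k$. Our lower bounds allow the filter to know the true rates and to react to the entire history. Improving on them therefore requires an intervention of a different kind.

Several such interventions lie outside our model. Reported incidents or compulsory patrols can revive a region that has no records, so our results are most relevant to offenses that enter the data mainly through police discovery. We have also excluded reweighting records and holding them back for later release.

The constants belong to the continuous-time urn with exponential decay. A fixed training window may give different ones, and we make no claim about PredPol or any other deployed system. We have also kept the optimistic assumption that police discover crime at its true rate.

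Two questions remain within the model. First, the optimal filter in Theorem 6 deletes records. For rejection filters, a fixed cap $c=\lfloor a/e\rfloor$ and a union bound in (7) give the exponent $1/e-\kappa$. Their optimal exponent thus lies between $1/e-\kappa$ and $\tau(\kappa)$. These bounds vanish at the same threshold, but we have not closed the gap between them. Second, Theorems 6 and 7 assume equal rates, and we have not determined their analogues for unequal rates.
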